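# The typical complexity of first-order Bayesian network specifications: Gauge symmetries and almost exact inference in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational Bayesian network specifications based on function-free first-order logic capture the class PP, so inference can be intractable even for a fixed specification. This paper shows that the intractability disappears, up to an exponentially small error, when the evidence is generated by the specification itself. Fix any such specification, with hidden predicates of any arity, and observe all groundings of some of its predicates over a domain of size $N$. We give polynomial-time algorithms that, except with probability $2^{-\Omega(N)}$ over the evidence, compute the likelihood with relative error $2^{-\Omega(N)}$ and sample the joint posterior within total variation distance $2^{-\Omega(N)}$. The degree of the polynomial depends only on the largest arity. The reason is structural: up to the same error, the posterior comes from the uniform distribution on one orbit of a group of local transformations. We also derive limit laws for posterior probabilities. Finally, we show under standard complexity assumptions that tractability fails for exact inference, for evidence drawn from a conditioned specification, and for second-order specifications.

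**Keywords:** Bayesian networks; Finite model theory; Probabilistic relational models; Average-case complexity; Exchangeability; Zero/one laws

## 1. Introduction

A relational specification describes a Bayesian network for every finite domain by means of a few predicates, probabilities and logical definitions. Cozman and Mauá [11] proposed a finite model theory of these specifications, and proved two results that point in opposite directions. Specifications based on function-free first-order logic capture PP, so inference with one fixed specification can be as hard as any problem in that class. Yet the same specifications, if no predicate has arity zero, obey a zero/one law, so the structures they generate are very regular.

The two results concern different inputs. The hardness proof conditions on the event that one random relation is a linear order and that others spell out a computation. The specification almost never produces this event. A user who trusts a model expects data that the model does produce. What is the cost of inference on such data?

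The zero/one law does not settle the question. It removes the quantifiers, but leaves a large system of local constraints on hidden variables. These variables may be attached to pairs or longer tuples, the constraints may mix parity with noise, and the evidence may have exponentially many equally good explanations. Local constraints with a planted solution are a standard source of cryptographic hardness [3,4], so one might expect some specification to be hard on its own data.

We prove that none is, provided an exponentially small error is tolerated. Fix a first-order specification and a set of observed predicates. Draw an interpretation over a domain of size $N$, and reveal all groundings of the observed predicates. Then, except with exponentially small probability, polynomial time suffices to compute the likelihood with exponentially small relative error, and to sample all hidden groundings jointly with exponentially small error in total variation.

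There is no restriction on arities, number of variables or quantifier depth, and no assumption of identifiability or of noise. We do use two features of the language of [11]: probabilities are rational constants, and formulas have no built-in relations other than equality. The algorithms can be constructed from the specification, but their constant factors may be enormous.

The proof rests on a description of everything that the evidence leaves undetermined. We attach to the specification a group of *gauge maps*, which alter the hidden variables locally and preserve every observation. Over an infinite domain, the posterior of any finite part turns out to be exactly uniform on an orbit of this group. Over a finite domain, we show how to assemble the orbit from pieces of bounded size, without backtracking.

Section 2 defines specifications and typical evidence, and Section 3 reviews earlier work. Section 4 introduces gauge maps and characterizes the posterior. Section 5 states and proves the main result, Theorem 2. Section 6 derives limit laws for conditional probabilities, a topic left open in [11]. Section 7 shows that three natural strengthenings of the main result fail under standard assumptions, and Section 8 lists open questions.

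## 2. Specifications and typical evidence

We use the specification language of Cozman and Mauá [11].

**Definition 1.** A *relational Bayesian network specification*, or RELBN, has a finite vocabulary of predicates, each of arity zero or more. A *root* predicate $r$ carries an assessment $\mathbb P(r)=\alpha$, with $\alpha$ a rational number in $[0,1]$. Any other predicate carries a definition $r(\bar x)\equiv\phi(\bar x)$, where $\phi$ is a first-order formula with equality and without functions or constants. The definitions must be acyclic. □

Take the domain $V=\{1,\dots,N\}$. Each grounding of a root predicate is true with its assessed probability, independently of the others. The definitions then determine all remaining groundings. This gives a distribution $\mathbb P_N$ over interpretations of the vocabulary.

Some predicates are declared *observed*, and the others are *hidden*. The *evidence* $\mathbf E$ is the interpretation of the observed predicates. Its *likelihood* is $\mathbb P_N(\mathbf E)$, and the *posterior* is $\mathbb P_N(\cdot\mid\mathbf E)$. Unless we say otherwise, $\mathbf E$ is itself drawn from $\mathbb P_N$.

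Missing data fit this scheme whenever the specification describes how they go missing. To observe $r$ only where a predicate $\mathsf{seen}$ holds, observe $\mathsf{seen}$ and the conjunction of $\mathsf{seen}$ with $r$.

**Example 1.** Consider a social network whose links may be hostile. Hostility is hidden, but there are noisy reports on whether a triangle has an odd number of hostile links. Write $\oplus$ for exclusive disjunction, and take

$$
\begin{aligned}
&\mathbb P(\mathsf{dirlink})=1/2,\qquad \mathbb P(\mathsf{dirsign})=1/2,\qquad \mathbb P(\mathsf{noise})=1/10,\\
&\mathsf{link}(x,y)\equiv \neg(x=y)\wedge(\mathsf{dirlink}(x,y)\vee\mathsf{dirlink}(y,x)),\\
&\mathsf{hostile}(x,y)\equiv \mathsf{dirsign}(x,y)\oplus\mathsf{dirsign}(y,x),\\
&\mathsf{tense}(x,y,z)\equiv \mathsf{link}(x,y)\wedge\mathsf{link}(y,z)\wedge\mathsf{link}(x,z)\\
&\qquad\qquad\wedge\big(\mathsf{hostile}(x,y)\oplus\mathsf{hostile}(y,z)\oplus\mathsf{hostile}(x,z)\oplus\mathsf{noise}(x,y,z)\big).
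\end{aligned}
$$

If $\mathsf{link}$ and $\mathsf{tense}$ are observed, the evidence is a noisy system of linear equations modulo 2 in $\Theta(N^2)$ unknowns. □

Throughout, $k\ge1$ bounds the arity of all predicates. A quantity is *exponentially small* if it is at most $2^{-cN}$ for some $c>0$ and all large $N$. All constants may depend on the specification. Running times refer to a random access machine.

We need the following form of the classical zero/one law [14,16].

**Lemma 1.** *Given a RELBN and a first-order formula $\phi(\bar x)$ over its vocabulary, one can compute a quantifier-free formula $\phi^*(\bar x)$ over the root predicates such that the probability that $\phi$ and $\phi^*$ differ on some tuple is exponentially small.*

**Proof.** Unfold the definitions, and replace roots of probability 0 or 1 by truth constants. Working outward, it suffices to treat $\phi=\exists y\,\psi(\bar x,y)$ with $\psi$ quantifier-free.

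The *type* of a tuple records the equalities among its entries, and the truth values of the root groundings whose arguments are among those entries. Let $\phi^*$ be the disjunction of the types of $\bar x$ that extend to a type of $(\bar x,y)$ satisfying $\psi$. Clearly $\phi$ implies $\phi^*$.

Conversely, take a tuple of length $m$ with such a type. If the extension makes $y$ equal to an entry, it is realized. Otherwise each of at least $N-m$ elements realizes it, independently, with probability at least some constant $p>0$. So the formulas differ somewhere with probability at most $N^m(1-p)^{N-m}$. □

It will be convenient to make all random choices uniform, and to let the domain be $\mathbb N=\{1,2,\dots\}$.

**Definition 2.** A *local model* has a positive integer $D$ and finitely many *source* and *output* symbols, of arity at most $k$. A *configuration* $x$ assigns a digit in $\{0,\dots,D-1\}$ to every grounding of a source symbol over $\mathbb N$. Each output symbol $r$ has a fixed rule with finitely many values. The rule computes $r(a_1,\dots,a_j)$ from the equalities among the $a_i$ and from the digits of the source groundings $s(a_{i_1},\dots,a_{i_l})$. □

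We write $\mathrm{out}(x)$ for the collection of all outputs, and $\mathrm{out}_B(x)$ for those whose arguments lie in $B$. The random configuration $X$ has independent uniform digits.

A RELBN with observed predicates yields a local model. The sources are the root predicates, and $D$ is a common denominator of the assessments. A grounding with assessment $\alpha$ is read as true when its digit is less than $\alpha D$. The outputs are the quantifier-free versions of the observed predicates. By Lemma 1, $\mathbf E=\mathrm{out}_V(X)$ except with exponentially small probability.

## 3. Worst cases, lifting, and planted models

Most complexity results for relational models concern the worst case [10,11]. Lifted inference obtains exact polynomial algorithms by exploiting interchangeable domain elements. It succeeds for the two-variable fragment [7,29], and meets $\#\mathsf P_1$-hard problems with three variables [7]. Evidence on binary predicates usually destroys interchangeability. Conditioning on it is $\#\mathsf P$-hard in general, and the known tractable cases need special structure, such as bounded Boolean rank [30]. Niepert and Van den Broeck [26] explain tractability through the orbits of exchangeable variables. Our orbits are of another kind: gauge maps change values and move no domain element, so they remain useful when the evidence has no automorphisms.

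A second line of work studies large domains. Jaeger [19] proved convergence laws for relational Bayesian networks. Koponen [22] and Weitkämper [31] proved asymptotic quantifier elimination for lifted Bayesian networks and for probabilistic logic programs. Such results handle a fixed query given a bounded amount of evidence. They do not give the likelihood of a whole observed structure when some predicates are hidden, nor the joint posterior.

The closest positive results concern stochastic block models, where each element has a hidden label and links are independent given the labels. For dense models with distinguishable blocks, the labels can be recovered in polynomial time [1,25], and the posterior concentrates on the true labeling up to symmetries of the parameters [24]. The present paper extends this picture to hidden predicates of any arity and to arbitrary logical definitions. The ambiguity is then no longer confined to a finite group of relabelings.

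Finally, Dreier and Tucker-Foltz [12] ask when logical formulas can act as pseudorandom generators against adversaries that are themselves formulas. They observe that little is known about average-case complexity from a logical standpoint. Their question is about distinguishing distributions, while ours is about inverting the generator. Locality alone cannot answer ours: under standard assumptions there are one-way functions in which every output bit depends on four input bits [4].

## 4. The symmetries of a specification

In this section we fix a local model.

### 4.1. Gauge maps

A *cell* is a subset of $\mathbb N$ with at most $k$ elements, possibly empty. For a cell $S$, let $x_S$ be the tuple of digits of the source groundings whose set of arguments is exactly $S$. It ranges over a finite set $\Sigma_S$. The variables $X_S$ are independent and uniform.

A *complex* is a family of cells that is closed under subsets. We allow the *void* complex, which has no cells at all. Three kinds of complex appear often:

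- $\langle B\rangle$, the cells contained in a set $B$;
- $\partial S$, the proper subsets of a cell $S$;
- $\Gamma_R$, the cells that do not contain the cell $R$. In particular, $\Gamma_\emptyset$ is void.

For a complex $\Delta$, put $x[\Delta]=(x_S)_{S\in\Delta}$ and $\Omega[\Delta]=\prod_{S\in\Delta}\Sigma_S$. For a set $B$, we abbreviate $x[\langle B\rangle]$ and $\Omega[\langle B\rangle]$ to $x[B]$ and $\Omega[B]$. Note that $\mathrm{out}_B(x)$ depends only on $x[B]$.

**Definition 3.** A map $\gamma$ on configurations is *triangular* if
$$(\gamma x)_S=\pi_{S,\,x[\partial S]}(x_S)\qquad\text{for every cell }S,$$
where each $\pi_{S,z}$, for $z\in\Omega[\partial S]$, is a permutation of $\Sigma_S$. It is a *gauge map* if, in addition, $\mathrm{out}(\gamma x)=\mathrm{out}(x)$ for every $x$. □

The permutations at different cells need not be related. Triangular maps are closed under composition, and they can be inverted by induction on $|S|$. Each one acts bijectively on every $\Omega[\Delta]$, commutes with restriction, and therefore preserves the law of $X$. So the gauge maps form a group $\mathcal G$. We write $\mathcal Gx[\Delta]$ for the orbit of $x[\Delta]$.

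For a cell $R$, let $\mathcal G_R$ consist of the gauge maps that act as the identity on $\Omega[\Gamma_R]$. These maps only alter cells that contain $R$. Being the kernel of an action, $\mathcal G_R$ is a normal subgroup of $\mathcal G$. Also, $\mathcal G_\emptyset=\mathcal G$. All these definitions are invariant under renaming the elements of $\mathbb N$.

**Example 2.** In Example 1 take $D=10$, so that adding 5 modulo 10 negates a grounding of $\mathsf{dirsign}$. Fix an element $a$, and negate $\mathsf{dirsign}(a,b)$ for every $b\ne a$. This reverses the hostility of all pairs through $a$ and preserves the parity of every triangle, so it is a gauge map. Other gauge maps negate both $\mathsf{dirsign}(a,b)$ and $\mathsf{dirsign}(b,a)$, or negate one of them when $a$ and $b$ are not linked.

Now suppose that the links inside a set $B$ form one long chordless cycle through all of $B$, and reverse the hostility of one link. On any proper subset of $B$, the maps above produce this change. On $B$ itself no gauge map does, because the parity around the cycle affects the joint law of the reports involving a common neighbor. So orbits on sets of bounded size do not always determine orbits on larger sets. Section 5 has to get around this obstacle. □

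The group $\mathcal G$ is defined over an infinite domain, but its finite parts are accessible. The next lemma is proved in Appendix A. It is needed only to make our constructions effective.

**Lemma 2.** *Given a local model, a finite set $B$ and a cell $R\subseteq B$, one can compute the group of permutations that $\mathcal G_R$ induces on $\Omega[B]$.*

### 4.2. The posterior over an infinite domain

We use the representation theorem of Aldous and Hoover [2,18], in the form given by Kallenberg [21, Theorem 7.22]. Jaeger and Schulte [20] have applied it to relational models. The version we need is as follows.

> Let $(Y_{\bar a})$ be random variables with values in a finite set, indexed by the tuples of at most $k$ distinct positive integers. Suppose that their joint law is invariant under finite permutations of $\mathbb N$. Then there are Borel functions $f_0,\dots,f_k$ such that the variables $Y_{\bar a}$ with $\bar a$ increasing have the same joint law as the variables $f_{|S|}\big((\xi_T)_{T\subseteq S}\big)$. Here $S$ is the set of entries of $\bar a$, the $\xi_T$ are independent and uniform on $[0,1]$, and the subsets of $S$ are listed according to the positions of their elements in $\bar a$.

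Hoover and Kallenberg also proved that two representations of one array are related by measure-preserving changes of the continuous variables [21, Chapter 7]. The next theorem is a counterpart for finite alphabets, in which the changes are bijections and form a group.

**Theorem 1.** *In every local model, let $B$ be a finite set and let $R\subseteq B$ be a cell. Given $\mathrm{out}(X)$ and $X[\Gamma_R]$, the conditional law of $X[B]$ is almost surely uniform on the orbit $\mathcal G_RX[B]$. In particular, given $\mathrm{out}(X)$ alone, it is almost surely uniform on $\mathcal GX[B]$.*

**Proof.** Steps 1 to 4 treat $R=\emptyset$. They show that resampling $X$ from its posterior amounts to applying an independent random gauge map.

*Step 1: two explanations of the same output.* Draw $X$, and then draw $X'$ from the conditional law of $X$ given $\mathrm{out}(X)$. Then $X'$ has the same law as $X$, and $\mathrm{out}(X')=\mathrm{out}(X)$ almost surely. Renaming elements preserves the law of $X$ and commutes with $\mathrm{out}$, so it preserves the law of the pair $(X,X')$.

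For $|S|=j$, identify $\Sigma_S$ with $\Sigma_j=\Sigma_{\{1,\dots,j\}}$ through the increasing enumeration of $S$. By the representation theorem we may assume that
$$(X_S,X'_S)=f_j(\xi[\partial S],\xi_S)\qquad\text{for every cell }S,\tag{1}$$
where $\xi[\partial S]=(\xi_T)_{T\in\partial S}$.

*Step 2: given $\xi[\partial S]$, each of $X_S$ and $X'_S$ is uniform.* This is trivial for $S=\emptyset$. Otherwise let $S=\{a_1<\dots<a_j\}$ and $\sigma\in\Sigma_j$. For each $i$, let $H_i$ be an event determined by the $\xi_T$ with $T\subseteq S\setminus\{a_i\}$. The intersections $H_1\cap\dots\cap H_j$ form a $\pi$-system that generates the $\sigma$-field of $\xi[\partial S]$. So, for $X_S$, it suffices to show that
$$\beta=\mathbb E\Big[\big(\mathbf 1[X_S=\sigma]-|\Sigma_j|^{-1}\big)\prod_i\mathbf 1[H_i]\Big]$$
is zero.

Take consecutive intervals $V_1<\dots<V_j$ of $n$ integers each. A *transversal* is a cell with one element in each interval. Copy the expression inside the expectation to each of the $n^j$ transversals, and let $Z_n$ be the average of the copies. By (1), $\mathbb E Z_n=\beta$.

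The transversals at which the copies of all the $H_i$ occur form a set
$$\{S' : S'\setminus V_i\in F_i\text{ for every }i\},$$
for some random families $F_1,\dots,F_j$. Such sets are called cylinder intersections [6], and there are at most $2^{jn^{j-1}}$ of them. The variables $X_{S'}$ are independent and uniform. Applying Hoeffding's inequality to each fixed cylinder intersection, and then a union bound, gives
$$\mathbb P(|Z_n|>\varepsilon)\le 2^{jn^{j-1}}\cdot2e^{-2\varepsilon^2n^j}\longrightarrow0$$
for every $\varepsilon>0$. Since $|Z_n|\le1$, we get $\beta=0$. The same argument applies to $X'$.

*Step 3: a random triangular map.* With $\lambda$ denoting Lebesgue measure, define the matrix
$$K_u(\sigma,\sigma')=|\Sigma_j|\cdot\lambda\{t: f_j(u,t)=(\sigma,\sigma')\}.$$
By Step 2, $K_u$ is doubly stochastic for almost every $u$. By Birkhoff's theorem it is then a convex combination of permutation matrices. A fixed triangulation of the Birkhoff polytope, with no new vertices, makes the coefficients Borel functions of $u$.

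By induction on $|S|$ we draw permutations $\pi_{S,z}$ for $z\in\Omega[\partial S]$, and numbers $\eta_S(a)\in[0,1]$ for $a\in\Omega[S]$. Every draw uses fresh randomness. Given $z$, let $u=(\eta_T(z[T]))_{T\in\partial S}$.

- Draw $\pi_{S,z}$ so that it maps $\sigma$ to $\sigma'$ with probability $K_u(\sigma,\sigma')$.
- For each $\sigma$, draw $\eta_S(z,\sigma)$ uniformly from the set $\{t:f_j(u,t)=(\sigma,\pi_{S,z}(\sigma))\}$, which has positive measure.

If $K_u$ is not doubly stochastic, use the identity and the number 0 instead. The permutations define a random triangular map $\gamma$.

Let $X^*$ be a random configuration independent of all these draws, and put $\xi^*_S=\eta_S(X^*[S])$. We claim that the $\xi^*_S$ are independent and uniform, and that almost surely
$$(X^*_S,(\gamma X^*)_S)=f_j(\xi^*[\partial S],\xi^*_S).\tag{2}$$

List the cells so that each comes after its proper subsets, and argue by induction along the list. At the cell $S$, condition on $X^*_T$ and on all draws made for $T$, for every earlier cell $T$. This fixes $z=X^*[\partial S]$ and $u=\xi^*[\partial S]$. By induction, $K_u$ is almost surely doubly stochastic. The variable $X^*_S$ is still uniform, so the pair $(X^*_S,\pi_{S,z}(X^*_S))$ has law $K_u/|\Sigma_j|$. That is the law of $f_j(u,t)$ for uniform $t$. The number $\xi^*_S$ is drawn from the conditional law of $t$ given this pair. Hence $\xi^*_S$ is uniform, is independent of everything earlier, and satisfies (2).

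Comparing (1) and (2), the pair $(X^*,\gamma X^*)$ has the same law as $(X,X')$.

*Step 4: uniformity on the orbit.* It follows that $\mathrm{out}(\gamma X^*)=\mathrm{out}(X^*)$ almost surely. Each output depends on finitely many digits, each assignment to those digits has positive probability, and $X^*$ is independent of $\gamma$. There are countably many outputs, so $\gamma\in\mathcal G$ almost surely. Therefore $X'[B]\in\mathcal GX[B]$ almost surely.

Let $p(b)=\mathbb P(X[B]=b\mid\mathrm{out}(X))$. This is also the conditional law of $X'[B]$ given $X$, so it is almost surely concentrated on $\mathcal GX[B]$. For each $g\in\mathcal G$, the pair $(gX,\mathrm{out}(X))$ has the same law as $(X,\mathrm{out}(X))$, so $p(gb)=p(b)$ almost surely. The group induces only finitely many permutations of $\Omega[B]$. Hence $p$ is almost surely uniform on the orbit.

*Step 5: general $R$.* Treat the elements of $R$ as constants, and form a new local model on $\mathbb N\setminus R$. Its symbols arise from the old ones by filling some argument places, possibly none, with elements of $R$. Its coordinate at a cell $J$ collects the old coordinates $x_{T\cup J}$ with $T\subseteq R$. As further outputs, add the digits of all new source symbols whose filled places omit some element of $R$.

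The output of this model is the pair $(\mathrm{out}(x),x[\Gamma_R])$. At $J$, a gauge map of the new model can alter only $x_{R\cup J}$, and it does so by a permutation that depends on $x[\partial(R\cup J)]$. So the new gauge group is exactly $\mathcal G_R$. Apply Steps 1 to 4 to the new model and the set $B\setminus R$. □

### 4.3. Reading small orbits from the evidence

**Lemma 3.** *For each constant $s$ one can construct an algorithm that, given $B\subseteq V$ with $|B|\le s$ and access to $\mathrm{out}_V(X)$, returns an orbit in $\Omega[B]$ in time $O(N)$. Except with exponentially small probability, it returns $\mathcal GX[B]$ for all such $B$ simultaneously.*

**Proof.** For $a\in\Omega[B]$, let $Q_a$ be the law of $\mathrm{out}(X)$ given $X[B]=a$. Gauge maps preserve the output and the law of $X$, so $Q_a$ depends only on the orbit of $a$. By Theorem 1 the orbit of $X[B]$ is almost surely a function of $\mathrm{out}(X)$, so different orbits give different laws.

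Two different laws already differ on finitely many outputs. Hence there is a $t\ge1$ such that, for any $t$-element set $J$ disjoint from $B$, different orbits give different conditional laws of $\mathrm{out}_{B\cup J}(X)$. By renaming, $t$ depends only on $|B|$. By Lemma 2, it can be found by search.

Choose $\lfloor(N-s)/t\rfloor$ disjoint $t$-element subsets $J_1,J_2,\dots$ of $V\setminus B$. Given $X[B]$, the collections $\mathrm{out}_{B\cup J_i}(X)$ are independent, and they are identically distributed after renaming. Return the orbit whose law is nearest to their empirical distribution. By Hoeffding's inequality the probability of error is exponentially small. There are only $O(N^s)$ sets $B$. □

## 5. Inference on typical evidence

We can now state the main result.

**Theorem 2.** *Take a RELBN whose predicates have arity at most $k$, and any set of observed predicates. From them one can construct a deterministic algorithm $\mathsf{Lik}$ and a randomized algorithm $\mathsf{Post}$, both running in time $O(N^{2k+3})$, with the following property. For some $c>0$ and all large $N$, with probability at least $1-2^{-cN}$ over evidence $\mathbf E$ drawn from $\mathbb P_N$:*

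*(a) $\mathsf{Lik}(\mathbf E)$ is a rational number with $\left|\mathsf{Lik}(\mathbf E)/\mathbb P_N(\mathbf E)-1\right|\le2^{-cN}$;*

*(b) $\mathsf{Post}(\mathbf E)$ is an interpretation of the whole vocabulary, and its law is within total variation distance $2^{-cN}$ of $\mathbb P_N(\cdot\mid\mathbf E)$.*

The algorithms count and sample the orbit $\mathcal GX[V]$, a few cells at a time, much as one descends a stabilizer chain in a permutation group [15]. The difference is that we are not given any point of the orbit. We only know its restrictions to small sets, and Example 2 shows that these can be misleading. We first isolate the steps for which small sets suffice, and then show that the whole domain can be covered by such steps.

### 5.1. One step

Let $R$ be a cell, let $U\supseteq R$ be finite, and let $W$ be finite and disjoint from $U$. For $x\in\Omega[U\cup W]$, define
$$C(x)=\big\{\,y[U]\;:\;y\in\mathcal Gx,\ \ y\text{ agrees with }x\text{ on }\Gamma_R\cap\langle U\cup W\rangle\,\big\}.$$
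These are the values on $U$ that remain possible once we know the orbit and the nearby cells that do not contain $R$. We always have $C(x)\supseteq\mathcal G_Rx[U]$. Enlarging $W$, and extending $x$, can only shrink $C(x)$.

**Definition 4.** The set $W$ *pins* $(R,U)$ in $x$ if $C(x)=\mathcal G_Rx[U]$. □

For $g\in\mathcal G$ we have $C(gx)=gC(x)$. Since $\mathcal G_R$ is normal, we also have $\mathcal G_R(gx)[U]=g\,\mathcal G_Rx[U]$. So both the pinning property and the number $|\mathcal G_Rx[U]|$ depend only on the orbit of $x$. For sets of bounded size, both can therefore be read from the evidence.

**Lemma 4.** *Given $j\le k$ and $u\ge j$, one can compute $w\ge1$ with the following property. If $|R|=j$, $|U|=u$ and $|W|=w$, then every $a\in\Omega[U]$ has an extension to $U\cup W$ in which $W$ pins $(R,U)$.*

**Proof.** Let finite sets $W_n$ increase to $\mathbb N\setminus U$, and put $B_n=U\cup W_n$. By Theorem 1, given $\mathrm{out}(X)$, the variable $X[B_n]$ is uniform on its orbit. Condition further on $X[\Gamma_R\cap\langle B_n\rangle]$. Then $X[B_n]$ is uniform on its orbit under the stabilizer of that value. Restriction maps the uniform law on an orbit to the uniform law on an orbit, so $X[U]$ is uniform on $C(X[B_n])$.

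By martingale convergence, these conditional laws converge almost surely to the law of $X[U]$ given $\mathrm{out}(X)$ and $X[\Gamma_R]$. By Theorem 1, the limit is uniform on $\mathcal G_RX[U]$. Since $\Omega[U]$ has finitely many subsets, almost surely $C(X[B_n])=\mathcal G_RX[U]$ for all large $n$.

The event $X[U]=a$ has positive probability, so $a$ has a finite extension in which some $W_n$ pins $(R,U)$. Pinning survives enlargement of $W$, so a single $w$ serves for every $a$. By Lemma 2 it can be found by search. □

Now let $x\in\Omega[V]$, and let $\Delta\subseteq\langle V\rangle$ be a complex. A triple $(R,U,W)$ as above, with $U\cup W\subseteq V$, is a *legal step from $\Delta$* if $W$ pins $(R,U)$ in $x[U\cup W]$ and
$$\Gamma_R\cap\langle U\cup W\rangle\ \subseteq\ \Delta\ \subseteq\ \Gamma_R.\tag{3}$$
The step *leads to* $\Delta\cup\langle U\rangle$.

**Lemma 5.** *Let $(R,U,W)$ be a legal step from $\Delta$, and let $z\in\mathcal Gx[\Delta]$. The extensions of $z$ that lie in $\mathcal Gx[\Delta\cup\langle U\rangle]$ are obtained exactly by joining $z$ with the members of*
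$$\big\{\,y[U]\;:\;y\in\mathcal Gx[U\cup W],\ \ y\text{ agrees with }z\text{ on }\Gamma_R\cap\langle U\cup W\rangle\,\big\}.\tag{4}$$
*There are $|\mathcal G_Rx[U]|$ of them, whatever $z$ is.*

**Proof.** Nothing in the statement changes when $x$ is replaced by another point of its orbit. So assume that $z=x[\Delta]$. Then the set (4) is $C(x[U\cup W])$, which equals $\mathcal G_Rx[U]$ by pinning.

An extension of $z$ in the orbit has the form $(gx)[\Delta\cup\langle U\rangle]$, where $g$ fixes $x[\Delta]$. By the first inclusion in (3), its restriction to $U$ belongs to (4).

Conversely, each member of (4) is $(gx)[U]$ for some $g\in\mathcal G_R$. By the second inclusion in (3), this $g$ fixes $x[\Delta]$. So $(gx)[\Delta\cup\langle U\rangle]$ is the required extension. □

### 5.2. Ordering the steps

A *plan* for $x$ is a sequence of legal steps that leads from the void complex to $\langle V\rangle$. Each step adds at least the cell $R$, so a plan has $O(N^k)$ steps. We need a plan in which all the sets $U$ and $W$ have bounded size.

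The natural attempt adds one element at a time, and treats the cells through the new element recursively. But each of the many recursive calls starts with few elements, and these may contain no pinning set. We repair this by letting every call choose its own starting point.

Let $m_k=0$, and let $m_0,\dots,m_{k-1}$ be constants to be chosen in Lemma 7. Let $w_j$ be the number that Lemma 4 gives for $j$ and $u=j+m_j$.

**Definition 5.** Let $R\subseteq V$ be a cell with $|R|=j$, and let $A$ be a list of $n$ distinct elements of $V\setminus R$. The pair $(R,A)$ is *good* in $x$ if $n\ge m_j+w_j$ and some cyclic rotation $(a_1,\dots,a_n)$ of $A$ satisfies both conditions below.

1. Put $U=R\cup\{a_1,\dots,a_{m_j}\}$, and cut the rest of the list into consecutive blocks of length $w_j$, ignoring any remainder. Then some block $W$ pins $(R,U)$ in $x[U\cup W]$.
2. If $j<k$, then $(R\cup\{a_t\},(a_1,\dots,a_{t-1}))$ is good for every $t$ with $m_j<t\le n$. □

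Whether $(R,A)$ is good depends only on $x[R\cup A]$.

**Lemma 6.** *Suppose that $(R,A)$ is good and that the complex $\Delta\subseteq\langle V\rangle$ satisfies $\Gamma_R\cap\langle R\cup A\rangle\subseteq\Delta\subseteq\Gamma_R$. Then the rotations and blocks in Definition 5 give a sequence of legal steps from $\Delta$ to $\Delta\cup\langle R\cup A\rangle$. In particular, if $(\emptyset,(1,\dots,N))$ is good, they give a plan.*

**Proof.** Use downward induction on $j=|R|$. The triple $(R,U,W)$ from condition 1 is a legal step from $\Delta$. If $j=k$, the only cell that contains $R$ is $R$ itself, so this step already leads to $\Delta\cup\langle R\cup A\rangle$.

If $j<k$, put $\Delta_t=\Delta\cup\langle R\cup\{a_1,\dots,a_t\}\rangle$. The first step leads to $\Delta_{m_j}$. For $t>m_j$, put $R'=R\cup\{a_t\}$ and $A'=(a_1,\dots,a_{t-1})$. We check the hypothesis for $(R',A')$ and $\Delta_{t-1}$.

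Take a cell inside $R'\cup A'$ that does not contain $R'$. If it omits an element of $R$, it belongs to $\Delta$. If it omits $a_t$, it belongs to $\langle R\cup A'\rangle$. Hence $\Gamma_{R'}\cap\langle R'\cup A'\rangle\subseteq\Delta_{t-1}$.

No cell of $\Delta$ contains $R$, and no cell of $\langle R\cup A'\rangle$ contains $a_t$. Hence $\Delta_{t-1}\subseteq\Gamma_{R'}$.

By induction, legal steps lead from $\Delta_{t-1}$ to $\Delta_t$. Concatenate these sequences. □

**Lemma 7.** *One can compute $m_0,\dots,m_{k-1}$, and positive constants $M_j$ and $c_j$ for $0\le j\le k$, such that whenever $|R|=j$ and $A$ has length $n$,*
$$\mathbb P\big((R,A)\text{ is not good in }X\ \big|\ X[R]\big)\le M_je^{-c_jn}.$$

**Proof.** Use downward induction on $j$. At each stage we fix $m_j$ first, which determines $w_j$, and then $M_j$ and $c_j$. All probabilities are conditional on $X[R]$. Bounded values of $n$ are absorbed in $M_j$.

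*Condition 2 holds for some rotation.* There is nothing to prove if $j=k$. Otherwise put $\theta=c_{j+1}/3$, and choose $m_j$ so large that
$$M_{j+1}e^{-c_{j+1}(t-1)}\le e^{-2\theta t}\ \text{ for all }t>m_j,\qquad\text{and}\qquad\sum_{t>m_j}e^{-\theta t}\le\frac12.$$

Arrange $A$ on a circle. Call an arc $(b_1,\dots,b_t)$ with $m_j<t\le n$ *bad* if $(R\cup\{b_t\},(b_1,\dots,b_{t-1}))$ is not good. By induction, this has probability at most $e^{-2\theta t}$. The event depends only on $X[R\cup\{b_1,\dots,b_t\}]$. So, given $X[R]$, the events for pairwise disjoint arcs are independent.

Suppose that every rotation violates condition 2. Then a bad arc starts at every point of the circle. The probability that some bad arc is longer than $n/2$ is at most
$$n\sum_{t>\max(m_j,\,n/2)}e^{-2\theta t}\le ne^{-\theta n/2}.$$

If no bad arc is that long, start at the first entry of $A$ and lay bad arcs end to end until their total length first reaches $n/2$. The total is then less than $n$, so the arcs are disjoint. They are determined by their lengths $t_1,\dots,t_h$. Summing over all sequences of lengths with total at least $n/2$, the probability of this case is at most
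$$\sum_{t_1,\dots,t_h}\prod_ie^{-2\theta t_i}\ \le\ e^{-\theta n/2}\sum_{h\ge1}\Big(\sum_{t>m_j}e^{-\theta t}\Big)^h\ \le\ e^{-\theta n/2}.$$

*Condition 1 holds for every rotation.* Fix a rotation, and condition on $X[U]$. The events that the various blocks pin $(R,U)$ are independent. By Lemma 4, each has probability at least $p=1/|\Omega[U\cup W]|$, which is a positive constant. So some rotation violates condition 1 with probability at most
$$n(1-p)^{\lfloor(n-m_j)/w_j\rfloor}.$$

The three bounds decay exponentially in $n$, and their sum gives $M_j$ and $c_j$. □

### 5.3. The algorithms

**Proof of Theorem 2.** Form the local model of the specification, and let $s=\max_j(j+m_j+w_j)$. Tabulate the actions of the groups $\mathcal G_R$ on sets of size at most $s$; up to renaming, this is a finite table.

Both algorithms first search for a plan. They test whether $(\emptyset,(1,\dots,N))$ is good by following Definition 5 and trying all rotations. Whenever they need an orbit on a set of size at most $s$, they run the algorithm of Lemma 3 on $\mathbf E$. If the search succeeds, Lemma 6 gives a plan $(R_i,U_i,W_i)$, for $i=1,\dots,\ell$.

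Suppose that the orbits returned are those of a configuration $x\in\Omega[V]$. By Lemma 5,
$$|\mathcal Gx|=\prod_{i=1}^{\ell}|\mathcal G_{R_i}x[U_i]|,\tag{5}$$
and each factor is determined by a small orbit. The algorithm $\mathsf{Lik}$ returns this product divided by $|\Omega[V]|$.

The algorithm $\mathsf{Post}$ follows the plan, and at each step chooses a uniform member of the set (4). By Lemma 5 it never gets stuck, and it ends with a uniform member of $\mathcal Gx$. It reads the root predicates from the digits, and evaluates the other predicates through their quantifier-free versions. If the search or any step fails, the algorithms return a default answer.

*Running time.* A test of goodness makes $O(N^2)$ orbit queries and, if $j<k$, at most $N^2$ recursive calls. There are $k+1$ levels, hence $O(N^{2k+2})$ queries, each of cost $O(N)$. Following the plan and multiplying the $O(N^k)$ bounded factors in (5) cost less. Each uniform choice can be made from fair coins by rejection, with at most $N$ attempts. This adds an exponentially small error, which we ignore below.

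*Accuracy.* Let $\mathcal A$ be the set of $x\in\Omega[V]$ such that:

- every predicate agrees with its quantifier-free version;
- all answers of the algorithm in Lemma 3 are correct;
- the pair $(\emptyset,(1,\dots,N))$ is good.

By Lemmas 1, 3 and 7, $|\mathcal A|\ge(1-\delta)|\Omega[V]|$ for an exponentially small $\delta>0$.

For each possible evidence $e$, let $F_e$ be the set of configurations that produce $e$ under the original definitions, and let $A_e=F_e\cap\mathcal A$. The likelihood of $e$ is $|F_e|/|\Omega[V]|$, and the posterior over configurations is uniform on $F_e$.

If $x\in A_e$, then on input $e$ the sampler draws uniformly from $\mathcal Gx$. Since the sampler sees only $e$, all of $A_e$ lies in one orbit, which we call $O_e$. Put $O_e=\emptyset$ if $A_e$ is empty. The function $\mathrm{out}_V$ equals $e$ throughout $O_e$, so the sets $O_e$ are pairwise disjoint. So are the sets $F_e$. Therefore
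$$\sum_e\big(|F_e\setminus A_e|+|O_e\setminus A_e|\big)\le2\big(|\Omega[V]|-|\mathcal A|\big)\le2\delta\,|\Omega[V]|.$$
By Markov's inequality, with probability at least $1-2\sqrt\delta$ the evidence $e$ satisfies
$$|F_e\setminus A_e|+|O_e\setminus A_e|\le\sqrt\delta\,|F_e|.\tag{6}$$

For such $e$, the ratio $\mathsf{Lik}(e)/\mathbb P_N(e)=|O_e|/|F_e|$ is within $\sqrt\delta$ of 1. This proves (a).

Also by (6), the uniform laws on $F_e$ and on $O_e$ are both within $O(\sqrt\delta)$ of the uniform law on $A_e$. On $A_e$, the original and the quantifier-free definitions give the same interpretation. This proves (b). □

### 5.4. Two comments

First, part (b) implies that an interpretation consistent with typical evidence can be found in polynomial time. So no map between structures that is defined by first-order formulas, without built-in relations, is a one-way function on uniformly random inputs. One can even sample an almost uniform preimage.

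Second, the syntax of definitions entered only through Lemma 1. That lemma also holds for least fixed-point logic, where a finite set of extension axioms makes each formula equivalent to a computable quantifier-free one [8]. So Theorem 2 and the results of the next section extend to specifications with fixed-point definitions. These include the stratified probabilistic logic programs, without functions or constants, studied by Weitkämper [31].

## 6. Limit laws for posteriors

Conditioning on the evidence means conditioning on an event that changes with $N$ and is usually extremely unlikely. Even so, posterior probabilities settle on finitely many values.

**Theorem 3.** *Fix a RELBN, its observed predicates, and a first-order formula $\phi(\bar x)$ over the whole vocabulary. For each tuple $\bar a$ there is a random variable $\Lambda_{\bar a}$ with finitely many values, all rational. Its law is computable and depends only on the equalities among the entries of $\bar a$. Except with exponentially small probability, for all tuples $\bar a$ over $V$ simultaneously, the difference*
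$$\big|\mathbb P_N(\phi(\bar a)\mid\mathbf E)-\Lambda_{\bar a}\big|$$
*is exponentially small, and $\Lambda_{\bar a}$ can be computed from $\mathbf E$ in time $O(N)$.*

**Proof.** Let $B$ be the set of entries of $\bar a$. Let $\Lambda_{\bar a}$ be the fraction of the orbit $\mathcal GX[B]$ that satisfies $\phi^*(\bar a)$. Lemma 2 gives its law, and Lemma 3 computes its value.

In the proof of Theorem 2, add to the definition of $\mathcal A$ the requirement that $\phi$ agrees with $\phi^*$. Except with exponentially small probability, $X[V]\in\mathcal A$ and (6) holds. Then $\mathbb P_N(\phi(\bar a)\mid\mathbf E)$ is within $O(\sqrt\delta)$ of the fraction of $\mathcal GX[V]$ that satisfies $\phi^*(\bar a)$. That fraction is $\Lambda_{\bar a}$, because restriction preserves uniformity on orbits. □

If $\phi$ is a sentence and no root predicate has arity zero, then $\phi^*$ is a truth constant, and we recover the zero/one law of [11].

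The same tools compare specifications that use different hidden predicates.

**Theorem 4.** *Take two RELBNs with the same observed predicates. The total variation distance between their distributions of evidence converges exponentially fast to a rational number, which can be computed from the specifications. If neither has a root predicate of arity zero, the limit is 0 or 1.*

**Proof.** Combine disjoint copies of the two specifications. Add a fair root predicate of arity zero that selects which copy supplies the evidence. Passing to the local model changes both distributions by an exponentially small amount.

For each orbit $\omega$ of $\mathcal G$ on $\Sigma_\emptyset$, let $q_i(\omega)$ be the probability that $X_\emptyset\in\omega$, given that copy $i$ is selected. The law of $\mathrm{out}_V(X)$ given $X_\emptyset$ depends only on the orbit. So the two distributions are mixtures of the same components, with weights $q_1$ and $q_2$, and their distance is at most
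$$\tfrac12\sum_\omega|q_1(\omega)-q_2(\omega)|.$$
Lemma 3, with $B=\emptyset$, identifies the component with exponentially small error. So this bound is attained up to an exponentially small term. It is computable by Lemma 2.

If the selector is the only root of arity zero, then exchanging two of its digits with the same truth value is a gauge map. So there is either a single orbit, or one orbit for each copy. The limit is 0 or 1, respectively. □

## 7. Where tractability ends

Theorem 2 allows a small error, draws the evidence from the unconditioned specification, and keeps definitions first-order. Under standard assumptions, none of these restrictions can simply be dropped. The constructions below use a random graph to order the domain, an idea found in [12,17].

**Theorem 5.**

*(a) There is a RELBN, with a set of observed predicates, for which the following holds. If a polynomial-time algorithm computes $\mathbb P_N(\mathbf E)$ exactly, with probability at least $1-1/N$ over $\mathbf E$ for all large $N$, then $\mathsf{PP}=\mathsf{BPP}$.*

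*(b) Suppose that one-way functions exist. Then there is a RELBN, with a set of observed predicates and a predicate $\mathsf{valid}$ of arity zero, for which the following holds. Given $\mathbf E$ drawn from $\mathbb P_N(\cdot\mid\mathsf{valid})$, no randomized polynomial-time algorithm finds root values that produce $\mathbf E$ and make $\mathsf{valid}$ true, with probability at least $1/2$ for all large $N$.*

*(c) Suppose that one-way functions exist. Then the same conclusion holds, with no conditioning, for a specification with one existential second-order definition.*

**Proof.** We use two known constructions.

The first is the counting version of Fagin's encoding [11,13,27]. For each nondeterministic polynomial-time machine there is a first-order sentence over the input predicates, a binary predicate $<$, and some table predicates. Over a given input structure, its models correspond bijectively to the pairs formed by a linear order and an accepting computation on the structure written in that order.

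The second is the algorithm of Babai, Erdős and Selkow [5]. It runs in polynomial time and is invariant under isomorphism. It linearly orders the vertices of all but a vanishing fraction of graphs, and reports failure on the rest.

Define a uniformly random graph by $\mathsf{edge}(x,y)\equiv\mathsf{coin}(x,y)\oplus\mathsf{coin}(y,x)$, where $\mathsf{coin}$ is a fair root. Let $\mathsf{bit}$ be a fair unary root. Reading $\mathsf{bit}$ along the order of the graph, when there is one, gives a uniformly random *word* of length $N$.

(a) Let $n=\lfloor N^{1/3}\rfloor$. Read the first $n^3$ letters of the word as an $n\times n$ matrix of $n$-bit nonnegative integers. Let $g$ be its permanent, with $g=0$ if the graph is not ordered. This is an isomorphism-invariant $\#\mathsf P$ function of $\mathsf{edge}$ and $\mathsf{bit}$.

Define a predicate $\mathsf{accept}$ by the encoding sentence of a machine for $g$. Let $<$ and the tables be hidden fair roots, with $L$ groundings in all. Observe $\mathsf{edge}$, $\mathsf{bit}$ and $\mathsf{accept}$. When $\mathsf{accept}$ is false,
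$$\mathbb P_N(\mathbf E)=2^{-\binom N2-N}\big(1-N!\,g\,2^{-L}\big),$$
so the exact likelihood reveals $g$. The last factor is at least $1-N!\,2^{-N^2}$, because $\mathsf{accept}$ requires $<$ to be a linear order.

Given a uniformly random matrix, take $N=n^3$. Draw graphs until one is ordered, write the matrix along its order, and set $\mathsf{accept}$ to false. No evidence is more than a constant factor likelier under this procedure than under $\mathbb P_N$. So the assumed algorithm finds the permanent with probability $1-O(n^{-3})$.

Lipton's self-reduction [23] recovers the permanent of any matrix modulo a prime $p>n+1$ from the permanents of $n+1$ matrices, each uniform modulo $p$. For $p$ polynomial in $n$, random $n$-bit lifts of these matrices are exponentially close to uniform. Using $n$ such primes, we obtain the permanent of any 0/1 matrix with probability $1-O(1/n)$. That problem is $\#\mathsf P$-complete [28], so $\mathsf{PP}=\mathsf{BPP}$.

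(b) Let $f$ be a one-way function, which we may take to preserve lengths. Add a fair unary root $\mathsf{image}$. Define $\mathsf{valid}$ by the encoding sentence of a deterministic machine that checks that $\mathsf{image}$ is $f$ applied to $\mathsf{bit}$, both read along $<$. Let $<$ and the tables be fair roots, and observe $<$ and $\mathsf{image}$.

Each choice of a linear order and of $\mathsf{bit}$ has exactly one valid completion. So, given $\mathsf{valid}$, the evidence is a uniform order together with $f$ of an independent uniform string. Root values that produce it contain a preimage under $f$.

(c) Define $\mathsf{image}(x)$ to be the letter of $f(\text{word})$ at the position of $x$ in the order of the graph, and false if there is no order. This query is isomorphism-invariant and computable in polynomial time. By Fagin's theorem [13], it has an existential second-order definition. Observe $\mathsf{edge}$ and $\mathsf{image}$.

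Given the image under $f$ of a uniform string, draw a graph and write that image along its order. The result is within $o(1)$ of the distribution of the evidence. Once more, root values that produce it contain a preimage under $f$. □

## 8. Conclusion: how hard is relational inference?

For a fixed first-order specification, the answer depends on where the evidence comes from. If it is arbitrary, inference captures PP [11]. If it is a complete interpretation of the observed predicates, drawn from the specification, then likelihoods and posterior samples are available in polynomial time with exponentially small error. This second statement covers the whole language, and not only a liftable fragment. It holds because all the uncertainty left by typical evidence is, up to that error, a symmetry of the specification.

Several questions remain. Our constants are found by searches that terminate thanks to limit arguments, and we have no explicit bound on them. Some rapid growth in preprocessing is to be expected, since limiting probabilities are already PSPACE-hard when the specification is part of the input [11]. It would be useful to identify fragments with small constants, and to handle evidence that is only close to the model.

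Combination functions raise a different issue. The mean produces probabilities of order $1/N$ [11], and so leads to sparse noisy parity problems, which are conjectured to be hard [3]. A classification of the combination functions that preserve typical tractability would give language designers a criterion that worst-case analysis cannot supply.

## Appendix A. Computing with gauge maps

We prove Lemma 2 by a Ramsey argument, in the manner of the canonical functions of Bodirsky, Pinsker and Tsankov [9].

Fix $R\subseteq B$, and a set $J$ of $k$ elements outside $B$. For finite sets $J_1,J_2\subseteq\mathbb N\setminus B$ of equal size, the *transport* from $B\cup J_1$ to $B\cup J_2$ is the renaming that fixes $B$ and is increasing on $J_1$. Call a triangular map of $\Omega[B\cup J]$ *admissible* if:

1. it preserves $\mathrm{out}_{B\cup J}$;
2. it fixes every coordinate in $\Gamma_R$;
3. whenever $J_1,J_2\subseteq J$ have equal size, its actions on $\Omega[B\cup J_1]$ and $\Omega[B\cup J_2]$ correspond under transport.

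The admissible maps can be listed by a finite search. We claim that they induce the same permutations of $\Omega[B]$ as $\mathcal G_R$ does.

Take $\gamma\in\mathcal G_R$. Color each set $J'\subseteq\mathbb N\setminus B$ of size at most $k$ by the action of $\gamma$ on $\Omega[B\cup J']$, transported to a fixed set of the same size. There are finitely many colors. By Ramsey's theorem there is an infinite set on which the color depends only on the size. Choose $k$ of its elements, and transport the action of $\gamma$ on $B$ and these elements to $B\cup J$. The result is admissible, and it acts on $\Omega[B]$ as $\gamma$ does.

Conversely, take an admissible map. For any cell $S$, transport $S\setminus B$ to a subset of $J$, and copy the permutations $\pi_{S,z}$ from there. By condition 3, the choice of subset does not matter. This defines a triangular map on all configurations. For $|J'|\le k$, its action on $\Omega[B\cup J']$ is a transported restriction of the admissible map. Every output has at most $k$ arguments, so every output is preserved. Transport fixes $R$, so the coordinates in $\Gamma_R$ are fixed. Hence the map belongs to $\mathcal G_R$, and it induces the given permutation of $\Omega[B]$. □
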